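\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator*{\av}{av}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ts}{\tau^{*}}
\newcommand{\est}{\widetilde\theta_n}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt,topsep=2pt}

\title{Bergsma--Dassios sign covariance without nuisance parameters:
exact laws by randomisation and sharp variance bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
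\begin{document}
\maketitle

\begin{abstract}
The distribution of the Bergsma--Dassios statistic $t_n^*$ is not determined
by the sign covariance $\ts$ that it estimates. We show that randomisation
removes every other feature of the population exactly, for all $n\geq4$ and all
bivariate laws, with or without ties. First, there is a randomised rank
statistic with the law of the independent sum
\[
 \Bin(\lfloor n/4\rfloor,c\ts)+\operatorname{Geometric}(1/2),
\]
where $c>0$ is a small absolute constant. It gives a test of independence
whose power is an explicit increasing function of $\ts$ alone and which detects
$\ts$ at the optimal order $1/n$. No binomial statistic with success
probability affine and increasing in $\ts$, such as Lehmann's block count,
detects below order $n^{-1/2}$. Second, conditionally centred noise can be
added to $t_n^*$ so that its law depends only on $\ts$. The resulting variance
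is $v_*(\ts)/n+O\{(1+n\ts)n^{-2}/\log(2+n\ts)\}$, where $v_*(t)$ is the
supremum of the asymptotic variance of $t_n^*$ over laws with $\ts=t$. The
leading term is best possible among unbiased estimators with this property.
Both results hold for every $U$-statistic with a bounded kernel whose
expectation is nonnegative under all laws. The proofs rest on a zero-free disc
for an average over random partitions. We do not give an efficient algorithm.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G10; secondary
62H20, 62B15, 62G05.

\section{Introduction and main results}

A coefficient of dependence is most useful when its value tells us how the
associated procedures behave. One would like to compute the power of a test, or
the distribution of an estimator, from the coefficient alone. In a
nonparametric model these quantities also depend on an infinite-dimensional
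nuisance parameter. Ranks remove it when the variables are independent and the
margins are continuous, but not under dependence or in the presence of ties.
The problem is classical. For Student's hypothesis, \citet{Dantzig} showed that
no nontrivial fixed-sample test has power free of the variance, and
\citet{Stein} obtained such a test by sampling in two stages; see \citet{Basu}
for the general question. Here we solve it for the sign covariance, with a
fixed sample size.

For $x\in\R^4$, put
$a(x)=\sgn(|x_1-x_2|+|x_3-x_4|-|x_1-x_3|-|x_2-x_4|)$, with $\sgn(0)=0$. Given
independent copies $(X_i,Y_i)$ of a real pair $(X,Y)$, the sign covariance of
\citet{BD14} is
\[
 \ts=\E\{a(X_1,X_2,X_3,X_4)\,a(Y_1,Y_2,Y_3,Y_4)\},
\]
and $t_n^*$ denotes the corresponding $U$-statistic. For every bivariate law,
\begin{equation}\label{eq:BD}
 \ts\geq0,\qquad \ts=0\ \Longleftrightarrow\ X\text{ and }Y\text{ are independent}.
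\end{equation}
This was proved in full by \citet{GH} and \citet{BD26}, following results for
restricted classes of laws by \citet{Yanagimoto}, \citet{BD14} and \citet{DHS}.
\citet{BD26} derive it from a decomposition
$\ts=12\widetilde D+24\widetilde R$ into two nonnegative parts, and deduce that
the permutation test is consistent.

The limit law of $t_n^*$ depends on the population, even under independence
when there are ties \citep{NWD}. Efficiency results for it are asymptotic
\citep{BG,DH}, and the finite-sample theory of permutation tests gives
inequalities for the power \citep{BKS,KBW22}. We ask for more. A
\emph{randomised statistic} is a function of the sample and of an independent
uniform variable. Call it \emph{nuisance-free} for a parameter if it has the
same law under any two populations that share the value of that parameter.

The one general construction that we know of is the blocking device of
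\citet{Lehmann}. Split the sample into groups of four and, in each group, toss
a coin with success probability $\{1+a(X)a(Y)\}/2$. The number of successes is
$\Bin\{\lfloor n/4\rfloor,(1+\ts)/2\}$. The price is high. Near independence
this count resolves $\ts$ only to order $n^{-1/2}$, whereas $t_n^*$ resolves it
to order $1/n$. Thus blocking squares the required sample size.

We show that this loss can be avoided. There is a randomised rank statistic
$K_n$ such that, for every bivariate law,
\[
 K_n\overset{d}{=}B+G,\qquad B\sim\Bin(\lfloor n/4\rfloor,c\ts),\qquad
 \Pr(G=j)=2^{-j-1}\quad(j\geq0),
\]
with $B$ and $G$ independent and $c>0$ an absolute constant. Lehmann's count
has a background of about $n/8$ successes under independence. Here the
background is one geometric variable of mean one. We then transform $K_n$ into
a nuisance-free unbiased estimator. On each level set of $\ts$, its variance
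agrees to first order with the largest variance of $t_n^*$ on that set.

The constructions use only that the kernel is bounded and that its expectation
is never negative, so we work in that generality. Nonnegativity is applied to
reweighted empirical distributions. Laws with ties therefore enter the proof
even when the data are continuous.

\subsection{Block products and the exact count}

Let $m\geq2$, let $\mathcal Z$ be a measurable space, and let
$h:\mathcal Z^m\to[-1,1]$ be symmetric and measurable. Our standing assumption
is
\begin{equation}\label{eq:nonneg}
 \theta(P):=\int h\,dP^m\geq0\quad\text{for every law $P$ on $\mathcal Z$}.
\end{equation}
The kernel itself may take both signs. For $\ts$, take $m=4$ and let $h$ be the
symmetrisation of $a(x)a(y)$. Let $Z_1,\ldots,Z_n$ be independent with law $P$,
where $n\geq m$, and let $U_n$ be the $U$-statistic with kernel $h$.

Put $N=\lfloor n/m\rfloor$ and discard $n-mN$ observations at random. For a
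\emph{block} $I$, meaning a set of $m$ indices, write $h(I)$ for the value of
$h$ at the corresponding observations. With $\av$ denoting an arithmetic mean,
define the polynomial
\begin{equation}\label{eq:Phi}
 \Phi(w)=\av_{\{I_1,\ldots,I_N\}}\ \prod_{i=1}^N\{1+wh(I_i)\},
\end{equation}
where the mean is over all partitions of the retained indices into blocks.
Disjoint blocks are independent, so $\E\Phi(w)=\{1+w\theta(P)\}^N$. For $c>0$,
define numbers $p_j$, depending on the sample, by
\begin{equation}\label{eq:pj}
 \boxed{\qquad\sum_{j\geq0}p_js^j=\frac{\Phi\{c(s-1)\}}{2-s}.\qquad}
\end{equation}
They sum to one, and their expectations are the binomial--geometric
probabilities that we want. The difficulty is their sign: the numerator in
\eqref{eq:pj} can have negative coefficients, however small $c$ is.

For the second result we need the variance function. Put
\[
 h_1^P(z)=\int h(z,\cdot)\,dP^{m-1},\qquad
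 g_P=m\{h_1^P-\theta(P)\},\qquad v(P)=\int g_P^2\,dP.
\]
By \citet{Hoeffding}, $\Var(U_n)=v(P)/n+O(n^{-2})$ uniformly in $P$. Let
$\Theta\subseteq[0,1]$ be the range of $\theta$, and set
\[
 v_*(t)=\sup\{v(P):\theta(P)=t\},\qquad t\in\Theta.
\]
Unless stated otherwise, constants $C$ and implied constants depend only on
$m$.

\subsection{Main results}

\begin{theorem}[Exact law]\label{thm:law}
For every $m\geq2$ there is $c=c(m)\in(0,1)$ with the following property. If
$|h|\leq1$ and \eqref{eq:nonneg} holds, then $p_j\geq0$ for all $j$, all
$n\geq m$ and all samples. Let $K_n$ take the value $j$ with conditional
probability $p_j$. Then, under every law $P$,
\[
 \boxed{\qquad K_n\overset{d}{=}B+G,\qquad B\sim\Bin\{N,c\theta(P)\},\qquad
 \Pr(G=j)=2^{-j-1},\qquad}
\]
with $B$ and $G$ independent.
\end{theorem}

The constant $c$ that our proof gives is very small. The next theorem removes
it from the leading term of the variance.

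\begin{theorem}[Sharp variance]\label{thm:var}
Suppose that $|h|\leq1$ and that \eqref{eq:nonneg} holds. For every $n\geq m$
there is a randomised estimator $\est$ with the following properties.
\begin{enumerate}
\item It is nuisance-free for $\theta$, and $\E(\est\mid Z_1,\ldots,Z_n)=U_n$.
\item Under every law with $\theta(P)=t$,
\begin{equation}\label{eq:var}
 \boxed{\qquad\frac{v_*(t)}n\leq\Var(\est)\leq\frac{v_*(t)}n
 +\frac{C(1+nt)}{n^2\log(2+nt)}.\qquad}
\end{equation}
Here $v_*(t)\leq Ct$. The lower bound holds for every nuisance-free estimator
that is unbiased for $\theta$.
\item If $t_n\in\Theta$, $nt_n\to\infty$ and $t_n/v_*(t_n)$ is bounded, then
$\{n/v_*(t_n)\}^{1/2}(\est-t_n)$ converges in law to $N(0,1)$ under any laws
with $\theta=t_n$.
\end{enumerate}
\end{theorem}

Both $K_n$ and $\est$ use the data only through the values $h(I)$. For the sign
covariance they are therefore rank statistics. To state the consequences in
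that case, recall the pair kernel of \citet{BD26},
\[
 k_X(x,x')=-\tfrac13\E\,a(x,x',X_1,X_2).
\]
Let $\Lambda$ be the supremum, over all laws $P_X$ on $\R$, of the norm of the
integral operator with kernel $k_X$ on $L^2(P_X)$.

\begin{theorem}[The sign covariance]\label{thm:tau}
Let $\theta=\ts$, $n\geq4$ and $0<\alpha<1$.
\begin{enumerate}
\item Put $\Pi_n=2^{-K_n}V$, where $V$ is independent and uniform on $(1/2,1)$.
For every bivariate law,
\begin{equation}\label{eq:power}
 \Pr(\Pi_n\leq\alpha)=\E\min(1,\alpha2^B),\qquad B\sim\Bin(N,c\ts).
\end{equation}
This probability equals $\alpha$ under independence and exceeds $\alpha$ under
every dependent law. It is strictly increasing in $\ts$ and is at least
$1-\alpha^{-1}(1-c\ts/2)^N$.
\item As $t\downarrow0$, $v_*(t)/t\to144\Lambda^2$, and
$144/\pi^4\leq144\Lambda^2\leq4$. Hence $\est$ is asymptotically normal with
variance $144\Lambda^2\ts/n$ whenever $\ts\to0$ and $n\ts\to\infty$.
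\end{enumerate}
\end{theorem}

The rate, the departure from a binomial law, the geometric tail and the
randomisation in Theorem~\ref{thm:law} are all needed, in the following sense.

\begin{proposition}[Sharpness]\label{prop:sharp}
Consider samples of size $n$ from arbitrary bivariate laws.
\begin{enumerate}
\item For $0<t<1/4$, every level-$\alpha$ test of independence has type~II
error at least $(1-\alpha)^2(1-4t)^n$ at some law with $\ts=t$. Every unbiased
estimator of $\ts$ has variance at least $1/(28n^2)$ at some law with $\ts=0$.
\item Suppose that a randomised statistic has law $\Bin(r,\pi_0+\pi_1\ts)$
under every law, where $0<\pi_0<1$ and $\pi_1>0$. Then
$r\pi_1^2\leq176n\pi_0(1-\pi_0)$. Consequently, the power of any test based on
such statistics exceeds its size by $o(1)$ at most when $\ts=o(n^{-1/2})$.
\item Fix $c'\in(0,1]$ and a random variable $G'$ with values in
$\{0,1,\ldots\}$. Suppose that, for infinitely many $n$, some randomised
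statistic is distributed under every law as the independent sum of
$\Bin(N,c'\ts)$ and $G'$. Then $\E s^{G'}=\infty$ for all $s>8/c'$.
\item A nonrandomised real statistic that is nuisance-free for $\ts$ is
constant.
\end{enumerate}
\end{proposition}

\subsection{The variance function}

Nonnegativity controls the variance through the following lemma.

\begin{lemma}\label{lem:v}
For all $P$ and all $t,t'\in\Theta$,
\[
 v(P)\leq C\theta(P),\qquad \int(h_1^P)^2\,dP\leq C\theta(P),\qquad
 |v_*(t)-v_*(t')|\leq C|t-t'|.
\]
\end{lemma}

\begin{proof}
Write $\theta,g,v$ for $\theta(P),g_P,v(P)$, and suppose that $v>0$. Since
$|g|\leq2m$, the measure $P_x=(1+xg)P$ is a law for $|x|\leq1/(2m)$. Expanding
$P_x^m$ and using $\int|g|\,dP\leq v^{1/2}$ gives
\begin{equation}\label{eq:tilt}
 \theta(P_x)=\theta+xv+O(x^2v),\qquad \sup|g_{P_x}-g|\leq C|x|v^{1/2}.
\end{equation}
The second estimate implies $v(P_x)\geq v(1-C|x|)$. By the first, there is
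$x_0>0$, depending only on $m$, such that every $t'$ with
$|t'-\theta|\leq x_0v$ equals $\theta(P_x)$ for some
$|x|\leq2|t'-\theta|/v$.

In particular, $\theta-x_0v\geq0$ by \eqref{eq:nonneg}. This is the first
claim, and the second follows from $\int(h_1^P)^2\,dP=v/m^2+\theta^2$. We also
obtain $v_*(t')\geq v-C|t'-\theta|$ when $|t'-\theta|\leq x_0v$. For the other
$t'\in\Theta$, and when $v=0$, this inequality is trivial once $C\geq1/x_0$.
Take the supremum over $P$ with $\theta(P)=t$, and interchange $t$ and $t'$.
\end{proof}

\noindent\emph{Proof strategy.}
Section~\ref{sec:partitions} shows that $\Phi$ has no zeros in a disc whose
radius does not depend on $n$, and that $\Phi'/\Phi$ is nearly constant there.
Section~\ref{sec:law} deduces that the geometric factor in \eqref{eq:pj}
absorbs all negative coefficients. Section~\ref{sec:deconv} applies a fixed
signed kernel to the law of $K_n$, removing the part of the conditional
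variance that is common to all samples. Section~\ref{sec:tau} treats the sign
covariance.

Several tools have earlier sources. Induction on ratios of partition functions
goes back to \citet{HL}, and zero-free regions for sums over perfect matchings
are developed by \citet{Barvinok}. The additional estimate needed here is that
the error in $\Phi'/\Phi$ is governed by the first Hoeffding projection. The
link between exact simulation and nonnegative polynomial coefficients underlies
Bernoulli factories \citep{KO,NP} and the study of unbiased tests by
\citet{McCormack}. Our signed kernel is a deconvolution kernel in the sense of
\citet{SC}. Signed kernels are used for approximate reductions between
statistical models by \citet{LBP}.

\section{Random partitions and the logarithmic derivative}
\label{sec:partitions}

In this section the sample is fixed, and only $|h|\leq1$ is used. For a set $S$
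of $mr$ indices, define $\Phi_S(w)$ as in \eqref{eq:Phi}, using the partitions
of $S$, and let $\Phi_\varnothing=1$. With $I$ ranging over blocks in $S$, put
\[
 U_S=\av_Ih(I),\qquad \bar h_S(i)=\av_{I\ni i}h(I),\qquad
 \Delta(S)=\av_{i\in S}\bar h_S(i)^2+\frac1r.
\]
Note that $U_S^2\leq\Delta(S)\leq2$.

\begin{proposition}\label{prop:log}
There is $w_0>0$, depending only on $m$, such that for complex $|w|\leq w_0$
and $|S|=mr$ with $r\geq1$, we have $\Phi_S(w)\neq0$ and
\[
 \boxed{\qquad\left|\frac{\Phi_S'(w)}{\Phi_S(w)}-rU_S\right|
 \leq C|w|\,r\Delta(S).\qquad}
\]
\end{proposition}

We first study the effect of an \emph{exchange}, that is, of replacing one
element of a set by an element outside it. Write $T+i$ and $T-i$ for adding and
removing an index. If $|T|=mr-1$ and $i\notin T$, conditioning on the block
that contains $i$ gives
\[
 \Phi_{T+i}=\av_A\Phi_{T\setminus A}\{1+wh(A+i)\},
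\]
where $A$ ranges over the $(m-1)$-subsets of $T$. Whenever the denominators are
nonzero, it follows that
\begin{equation}\label{eq:ratio}
 \frac{\Phi_{T+i}}{\Phi_{T+i'}}=\frac{1+w\eta_T(i)}{1+w\eta_T(i')},
 \qquad\text{where}\quad
 \eta_T(i)=\frac{\av_A\Phi_{T\setminus A}\,h(A+i)}{\av_A\Phi_{T\setminus A}}.
\end{equation}

\begin{lemma}[exchange bounds]\label{lem:exchange}
Let $|w|\leq1/(144m)$, $|T|=mr-1$ and $i\notin T$. Then $\eta_T(i)$ is well
defined, $|\eta_T(i)|\leq2$ and $\Phi_{T+i}\neq0$. If $T'$ is obtained from $T$
by one exchange and $i\notin T'$, then $|\eta_T(i)-\eta_{T'}(i)|\leq24/r$.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=1$ we have $\eta_T(i)=h(T+i)$, and the claims
are clear. Let $r\geq2$, fix an $(m-1)$-subset $A_0$ of $T$, and consider the
weights $\Phi_{T\setminus A}/\Phi_{T\setminus A_0}$. Fewer than $m$ exchanges
lead from $A_0$ to $A$. Each contributes a ratio \eqref{eq:ratio} at level
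$r-1$, where $|\log(1+w\eta)|\leq4|w|$. Every weight is therefore $e^\zeta$
with $|\zeta|\leq8m|w|\leq1/18$, and lies within $1/10$ of $1$. The mean weight
has modulus at least $9/10$. This gives $|\eta_T(i)|\leq2$ and
$\Phi_{T+i}\neq0$.

Now let $T=T_0+j$ and $T'=T_0+j'$, and choose $A_0\subseteq T_0$ for both sets.
For $A\subseteq T_0$, use the same exchanges, inside $T_0$, for $T$ and $T'$.
Corresponding values of $\eta$ are then indexed by sets that differ by
exchanging $j$ and $j'$. By induction, corresponding terms $\log(1+w\eta)$
differ by at most $48|w|/(r-1)$. There are fewer than $2m$ such terms. The two
values of $\zeta$ thus differ by at most $4/(3r)$, and the two weights by at
most $2/r$.

The sets $A$ not contained in $T_0$ form a fraction $(m-1)/(mr-1)\leq1/r$ of
the total. Hence the normalised numerators of $\eta_T(i)$ and $\eta_{T'}(i)$
differ by at most $5/r$, and so do the denominators. It follows that
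$|\eta_T(i)-\eta_{T'}(i)|\leq\frac{10}9(1+2)\frac5r\leq\frac{24}r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Lemma~\ref{lem:exchange} gives $\Phi_S\neq0$. For $r=1$ the estimate follows
from $\Phi_S=1+wU_S$, so let $r\geq2$. Below, $\|\cdot\|$ is the root mean
square over $S$, and $w_0$ is decreased finitely many times.

\medskip
\noindent\emph{Approximate factorisation.}
Fix a block $I_0\subset S$ and put $S'=S\setminus I_0$. For each $i\in S$,
choose $T_i\subset S-i$ of size $m(r-1)-1$, taking $T_i=S'-i$ when $i\in S'$.
Define
\[
 y_i=\eta_{T_i}(i),\qquad 1+\epsilon_i=(1+wy_i)^{-1},
\]
so that $|\epsilon_i|\leq2|w||y_i|$. Any other subset of $S-i$ of the same size
is reached from $T_i$ by at most $m$ exchanges within $S-i$. By
Lemma~\ref{lem:exchange}, using it would change $y_i$ by $O(1/r)$. Applying
\eqref{eq:ratio} along the exchanges from $I_0$ to a block $I\subset S$, we
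obtain
\begin{equation}\label{eq:factor}
 \Phi_{S\setminus I}=\kappa\Bigl\{\prod_{i\in I}(1+\epsilon_i)+O(|w|/r)\Bigr\},
 \qquad \kappa=\Phi_{S'}\prod_{i\in I_0}(1+wy_i)\neq0.
\end{equation}

\medskip
\noindent\emph{A mean-square bound.}
Put $\nu(S)=\av_{i\in S}|\eta_{S-i}(i)|^2$. The number $\eta_{S-i}(i)$ is a
weighted mean of $h(I)$ over $I\ni i$, with weights
$\Phi_{S\setminus I}/\{\kappa(1+\epsilon_i)\}$. By \eqref{eq:factor}, these
weights are $1+O(|w|)$, and their mean distance from $1$ is
$O(\|\epsilon\|+1/r)$. Thus
\[
 \eta_{S-i}(i)=\bar h_S(i)+O(\|\epsilon\|+1/r).
\]
The choice of $T_i$ gives $\|\epsilon\|^2\leq4|w|^2\{\nu(S')+4/r\}$.
Consequently, for some $C_0\geq1$,
\[
 \nu(S)\leq C_0\Delta(S)+C_0|w|^2\nu(S').
\]
Also $\Delta(S')\leq C\Delta(S)$, because $\bar h_{S'}(i)=\bar h_S(i)+O(1/r)$
for $i\in S'$. Since $\nu\leq1\leq\Delta$ for a single block, induction on $r$
gives $\nu(S)\leq2C_0\Delta(S)$ for all $S$ once $w_0$ is small enough.
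Therefore
\begin{equation}\label{eq:eps}
 \|\epsilon\|\leq C|w|\Delta(S)^{1/2}.
\end{equation}

\medskip
\noindent\emph{The derivative.}
Singling out one block of the random partition gives
\[
 \Phi_S'=r\av_Ih(I)\Phi_{S\setminus I},\qquad
 \Phi_S=\av_I\{1+wh(I)\}\Phi_{S\setminus I}.
\]
In \eqref{eq:factor}, write the product as
$1+\sum_{i\in I}\epsilon_i+O(\sum_{i\in I}|\epsilon_i|^2)$. The linear term
contributes
\[
 \Bigl|\av_Ih(I)\sum_{i\in I}\epsilon_i\Bigr|
 =m\Bigl|\av_{i\in S}\bar h_S(i)\epsilon_i\Bigr|
 \leq m\Delta(S)^{1/2}\|\epsilon\|.
\]
Using \eqref{eq:eps} and $|U_S|\leq\Delta(S)^{1/2}$, we find
\[
 \frac{\Phi_S'}{r\kappa}=U_S+O\{|w|\Delta(S)\},\qquad
 \frac{\Phi_S}{\kappa}=1+O\{|w|\Delta(S)^{1/2}\}.
\]
Division, with $|U_S|\leq\Delta(S)^{1/2}$ once more, completes the proof.
\end{proof}

\section{Nonnegative coefficients and the exact law}\label{sec:law}

A generating function with constant nonnegative logarithmic derivative is that
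of a Poisson law. The next lemma shows that an approximately constant
logarithmic derivative suffices after convolution with a geometric law.

\begin{lemma}[geometric smoothing]\label{lem:positive}
Let $\Psi$ be a real polynomial with $\Psi(1)=1$ and no zeros in $|s|\leq40$.
Suppose that, for some $\ell\geq0$,
\begin{equation}\label{eq:poisson}
 \left|\frac{\Psi'(s)}{\Psi(s)}-\ell\right|\leq\frac{1+\ell}8,\qquad|s|\leq40.
\end{equation}
Then all Taylor coefficients of $\Psi(s)/(2-s)$ at zero are nonnegative.
\end{lemma}

\begin{proof}
Write $\Psi(s)=\sum_i\psi_is^i$ and $\Psi'/\Psi=\ell+\sum_re_rs^r$. We have
$\psi_0>0$, because $\Psi$ does not vanish on $[0,1]$. Cauchy's inequality
gives $|e_r|\leq40^{-r}(1+\ell)/8$.

If $\ell\leq1$, then $|e_r|\leq2^{-r-1}$. The logarithmic derivative of
$\Psi(s)/(2-s)$ is $\ell+\sum_r(e_r+2^{-r-1})s^r$, whose coefficients are
nonnegative. Integrating and exponentiating proves the claim.

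Suppose that $\ell>1$, so that $|e_r|\leq40^{-r}\ell/4$. We show by induction
that $\psi_i\geq\psi_{i-1}/20$ for $1\leq i\leq10\ell$. If this holds up to
index $i\geq0$, then $0<\psi_{i-r}\leq20^r\psi_i$ for $0\leq r\leq i$, and
\[
 (i+1)\psi_{i+1}=\ell\psi_i+\sum_{r=0}^ie_r\psi_{i-r}
 \geq\ell\psi_i-\frac\ell4\psi_i\sum_{r\geq0}2^{-r}=\frac\ell2\psi_i.
\]
This gives the next step when $i+1\leq10\ell$.

The $j$th coefficient of $\Psi(s)/(2-s)$ is $2^{-j-1}\sum_{i\leq j}2^i\psi_i$,
so it is positive for $j\leq10\ell$. For larger $j$, note that
\eqref{eq:poisson} gives $|\Psi(s)|\leq\psi_0e^{5\ell}$ on $|s|=4$, whence
$|\psi_i|\leq\psi_0e^{5\ell}4^{-i}$. It also shows that $\Psi$ increases on
$[0,2]$. For $j>10\ell$ we therefore have
\[
 \sum_{i\leq j}2^i\psi_i\geq\Psi(2)-\sum_{i>j}2^i|\psi_i|
 \geq\psi_0(1-e^{5\ell}2^{-j})>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
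We may assume that $n=mN$. Let $P_n$ be the empirical law, and put
\begin{equation}\label{eq:notation}
 \hat\theta=\theta(P_n),\qquad M=cN,\qquad \ell=M\hat\theta,\qquad
 \Psi(s)=\Phi\{c(s-1)\}.
\end{equation}
By \eqref{eq:nonneg}, $\ell\geq0$. Take $S=\{1,\ldots,n\}$. Comparing sampling
with and without replacement gives $U_S=\hat\theta+O(1/n)$ and
$\bar h_S(i)=h_1^{P_n}(Z_i)+O(1/n)$. Lemma~\ref{lem:v}, applied to $P_n$, now
gives $N\Delta(S)\leq C(1+N\hat\theta)$. If $41c\leq w_0$, then
Proposition~\ref{prop:log} shows that $\Psi$ has no zeros in $|s|\leq40$ and
that, on this disc,
\[
 \left|\frac{\Psi'(s)}{\Psi(s)}-\ell\right|
 \leq cN|U_S-\hat\theta|+Cc^2(1+N\hat\theta)\leq Cc(1+\ell).
\]
The constant $C$ does not depend on $c$. For small enough $c=c(m)$,
Lemma~\ref{lem:positive} applies and gives $p_j\geq0$. Finally,
\[
 \E s^{K_n}=\frac{\E\Psi(s)}{2-s}
 =\{1-c\theta(P)+c\theta(P)s\}^N\cdot\frac1{2-s},\qquad0\leq s\leq1,
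\]
which is the generating function of $B+G$.
\end{proof}

From now on $c$ is fixed. By Lemma~\ref{lem:v}, we may also take it small
enough that
\begin{equation}\label{eq:gamma}
 \gamma(t):=t-ct^2-cv_*(t)/m\geq0\qquad\text{for all }t\in\Theta.
\end{equation}

\section{Deconvolution and the sharp variance}\label{sec:deconv}

The estimator $(K_n-1)/M$ is unbiased and nuisance-free, but most of its
variance comes from the randomisation. We shall see that the conditional
variance of $K_n$ is at least $M\gamma(\hat\theta)-C$ for every sample. We
remove about this much by a signed kernel. Since the kernel does not depend on
the sample, the result is still nuisance-free.

Until the final proof, assume that $n=mN$ and keep the notation
\eqref{eq:notation}. By Lemma~\ref{lem:v}, $\gamma$ is Lipschitz. Extend it to
$[0,\infty)$ so that it is $C$-Lipschitz and $0\leq\gamma(t)\leq t$.

Fix a smooth even characteristic function $\chi$ supported in $[-1,1]$, for
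example the normalised convolution square of a smooth even bump function. For
$u\in[0,1]$ and $L\geq1$, define $J_{u,L}$ by its Fourier transform,
\[
 \int e^{isy}J_{u,L}(y)\,dy=e^{us^2/2}\chi(s/L).
\]
It is a real even Schwartz function, with integral one and second moment
$|\chi''(0)|L^{-2}-u$. Let $\omega(y)=(2/\pi)(1+y^2)^{-2}$, a probability
density of variance one. For real $x\geq0$ and a constant $H\geq1$, put
\[
 b_x=(1+x)^{1/2},\quad u_x=\frac{M\gamma(x/M)}{1+x},\quad
 L_x=(1+\tfrac12\log b_x)^{1/2},\quad \varepsilon_x=\min(1,Hb_x^{-1/2}).
\]
The signed kernel is
\[
 f_j(y)=\frac1{b_j}\bigl\{(1-\varepsilon_j)J_{u_j,L_j}+\varepsilon_j\omega\bigr\}
 \Bigl(\frac{y-j}{b_j}\Bigr),\qquad j=0,1,\ldots.
\]
Each $f_j$ has integral one and mean $j$. The quantities $\sup|f_j|$ and
$\int(1+y^2)|f_j(y)|\,dy$ grow at most polynomially in $j$, so all sums below
converge absolutely.

\begin{proposition}\label{prop:density}
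There is $H$, depending only on $m$, such that $\sum_jp_jf_j(y)\geq0$ for every
sample and every $y\in\R$.
\end{proposition}

The proof needs a normal approximation that holds for every sample. Let $\E_*$
denote expectation given the sample, and put
\[
 b=b_\ell,\qquad \xi=\frac{K_n-\ell}b,\qquad
 \sigma^2=\frac{M\{\hat\theta-c\hat\theta^2-cv(P_n)/m\}}{b^2}.
\]
Since $v(P_n)\leq v_*(\hat\theta)$, we have
\begin{equation}\label{eq:room}
 u_\ell\leq\sigma^2\leq1.
\end{equation}

\begin{lemma}[conditional normal approximation]\label{lem:clt}
For complex $|t|\leq b/4$,
\[
 \E_*e^{t\xi}=\exp\{\sigma^2t^2/2+\rho(t)\},\qquad|\rho(t)|\leq C(1+|t|^3)/b,
\]
with $\rho$ analytic. In particular, $\E_*e^{|\xi|/4}\leq C$.
\end{lemma}

\begin{proof}
By \eqref{eq:poisson}, the function $\varphi(x)=\log\Psi(e^x)-\log(2-e^x)$,
with $\varphi(0)=0$, is analytic and $O(b^2)$ on $|x|\leq1/2$. Hence, for
$|x|\leq1/4$,
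\[
 \varphi(x)=\varphi'(0)x+\varphi''(0)x^2/2+O(b^2|x|^3).
\]
Here $\varphi'(0)=MU_n+1=\ell+O(1)$. On setting $x=t/b$, it remains to show
that $\varphi''(0)=\sigma^2b^2+O(1)$. This is trivial for $N=1$.

For $N\geq2$, let $D$ be the mean of $h(I)h(I')$ over pairs of disjoint blocks.
Then $\Psi''(1)=c^2N(N-1)D$, and so
\[
 \varphi''(0)=MU_n-cMD-M^2(U_n^2-D)+2.
\]
The mean of $h(I)h(I')$ over all pairs of blocks is $U_n^2$. A fraction
$m^2/n+O(n^{-2})$ of the pairs share exactly one index, and the mean over these
is $\int(h_1^{P_n})^2\,dP_n+O(1/n)$. A fraction $O(n^{-2})$ share more.
Therefore
\[
 D=\hat\theta^2+O(1/n),\qquad U_n^2-D=v(P_n)/n+O(n^{-2}).
\]
Since $M^2/n=Mc/m$, the required formula follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Constants in this proof do not depend on $H$. Put $\lambda_x=b_x/b$ and
\[
 q_x(y)=(1-\varepsilon_x)\lambda_x^{-1}J_{u_x,L_x}(y/\lambda_x).
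\]
Writing $K=K_n$, we must prove nonnegativity of
\begin{equation}\label{eq:two}
 b\sum_jp_jf_j(\ell+by)=\E_*q_K(y-\xi)
 +\E_*\Bigl\{\frac{\varepsilon_K}{\lambda_K}\,
 \omega\Bigl(\frac{y-\xi}{\lambda_K}\Bigr)\Bigr\}.
\end{equation}
Since $|b_K-b|\leq|\xi|$ and $b,b_K\geq1$,
\begin{equation}\label{eq:lambda}
 \max(\lambda_K,\lambda_K^{-1})\leq1+|\xi|,\qquad
 |\log\lambda_K|\leq(1+|\xi|)^2/b.
\end{equation}

\medskip
\noindent\emph{The positive term.}
By Lemma~\ref{lem:clt}, $|\xi|\leq C$ with conditional probability at least
$1/2$. On that event $\lambda_K$ and $\varepsilon_K/\varepsilon_\ell$ are
bounded above and away from zero. The second term of \eqref{eq:two} is thus at
least $c_1\varepsilon_\ell\omega(y)$, for some $c_1=c_1(m)>0$.

\medskip
\noindent\emph{Freezing the parameters.}
Let $\|f\|_\omega=\sup_y|f(y)|/\omega(y)$. Translation by $\xi$ multiplies this
norm by at most $C(1+|\xi|)^4$, and passing to $\lambda^{-1}f(\cdot/\lambda)$
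multiplies it by at most $\max(\lambda^3,\lambda^{-1})$. For Schwartz
functions, Fourier inversion gives
\begin{equation}\label{eq:fourier}
 \|f\|_\omega\leq C\int\{|\hat f(s)|+|\hat f^{(4)}(s)|\}\,ds.
\end{equation}
Hence $J=J_{u,L}$, $\partial_uJ$, $\partial_LJ$ and $(yJ)'$ have norms bounded
by a polynomial in $L$ times $e^{L^2/2}$, and so by $Ce^{L^2}$. At $L=L_x$ this
bound is $Cb_x^{1/2}$.

The parameters $u_x$, $L_x$, $\varepsilon_x$ and $\log\lambda_x$ are
$C$-Lipschitz functions of $\log b_x$. Integrate the derivative of $q_x$ with
respect to $\log b_x$ from $x=\ell$ to $x=K$, and use \eqref{eq:lambda}. This
gives the second of the bounds
\begin{equation}\label{eq:q}
 \|q_K\|_\omega\leq Cb^{1/2}(1+|\xi|)^4,\qquad
 \|q_K-q_\ell\|_\omega\leq Cb^{-1/2}(1+|\xi|)^6,
\end{equation}
and the first is immediate. The conditional moments of $\xi$ are bounded, so
\[
 \|\E_*q_K(\cdot-\xi)-\E_*q_\ell(\cdot-\xi)\|_\omega\leq Cb^{-1/2}.
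\]

\medskip
\noindent\emph{Comparison with a density.}
Write $L=L_\ell$, and suppose that $b$ is large enough that $L+1\leq b/4$. By
Lemma~\ref{lem:clt}, the Fourier transform of $\E_*q_\ell(\cdot-\xi)$ vanishes
outside $[-L,L]$ and there equals
\[
 (1-\varepsilon_\ell)\,e^{-(\sigma^2-u_\ell)s^2/2}\chi(s/L)\cdot e^{\rho(is)}.
\]
By \eqref{eq:room}, the part before $e^{\rho(is)}$ is a nonnegative multiple of
a characteristic function, and its derivatives of order at most four are
bounded. By Cauchy's inequality, $e^{\rho(is)}-1$ and its first four
derivatives are $O(L^3/b)$ on $[-L,L]$. Thus \eqref{eq:fourier} places
$\E_*q_\ell(\cdot-\xi)$ within $CL^4/b\leq Cb^{-1/2}$ of a nonnegative
function. There are therefore constants $C_1$ and $\beta\geq1$ such that the
first term of \eqref{eq:two} is at least $-C_1b^{-1/2}\omega(y)$ whenever
$b\geq\beta$.

\medskip
\noindent\emph{Choice of $H$.}
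Increase $\beta$ so that $C_1\beta^{-1/2}\leq c_1$, and let
$H\geq\beta^{1/2}$. If $b\geq\beta$, then
$c_1\varepsilon_\ell\geq C_1b^{-1/2}$, and \eqref{eq:two} is nonnegative. If
$b<\beta$, then $\varepsilon_\ell=1$. Moreover, $q_K=0$ unless $b_K>H^2$, which
forces $1+|\xi|>H^2/\beta$. By \eqref{eq:q}, the first term of \eqref{eq:two}
then has norm at most
\[
 C\beta^{1/2}\,\E_*\{(1+|\xi|)^8;\ 1+|\xi|>H^2/\beta\}.
\]
This is below $c_1$ for large enough $H$, uniformly in the sample.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Given the $mN$ retained observations, draw $W$ from the density
$\sum_jp_jf_j$, and put $\est=(W-1)/M$. The unconditional density of $W$ is
$\sum_j\Pr(B+G=j)f_j$, which depends on $P$ only through $t=\theta(P)$. The
conditional mean of $W$ equals that of $K_n$. So the conditional mean of $\est$
is the $U$-statistic of the retained observations, and averaging over the
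discarded set gives $U_n$. This proves (i).

The second moment of $f_j$ about $j$ is
\[
 b_j^2\bigl[(1-\varepsilon_j)\{|\chi''(0)|L_j^{-2}-u_j\}+\varepsilon_j\bigr]
 =-M\gamma(j/M)+O\Bigl\{\frac{1+j}{\log(2+j)}\Bigr\}.
\]
We have $\E K_n=Mt+1$ and $\Var K_n=Mt(1-ct)+2$. Since $\gamma$ is Lipschitz,
\[
 \E\{M\gamma(K_n/M)\}=M\gamma(t)+O\{(1+Mt)^{1/2}\}.
\]
Splitting at $K_n=(Mt)^{1/2}$ shows that the mean of $(1+K_n)/\log(2+K_n)$ is
at most $C(1+Mt)/\log(2+Mt)$. By \eqref{eq:gamma}, therefore,
\[
 \Var W=\frac{Mc\,v_*(t)}m+O\Bigl\{\frac{1+Mt}{\log(2+Mt)}\Bigr\}.
\]
Divide by $M^2$. As $c/(mM)=1/(mN)=1/n+O(n^{-2})$, this is the upper bound in
\eqref{eq:var}.

For the lower bound, use the laws $P_x$ in \eqref{eq:tilt}. If $v(P)>0$, the
Cauchy--Schwarz inequality shows that any unbiased randomised estimator has
variance under $P$ at least
\[
 \frac{\{\theta(P_x)-\theta(P)\}^2}{\{1+x^2v(P)\}^n-1},
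\]
which tends to $v(P)/n$ as $x\to0$. A nuisance-free estimator has the same
variance throughout a level set, so we may take the supremum over that set.
With Lemma~\ref{lem:v}, this proves (ii).

By (i), it suffices to prove (iii) for one sequence of laws. Choose
$P=P^{(n)}$ with $\theta(P)=t_n$ and $v(P)/v_*(t_n)\to1$. The mean
$\bar g=n^{-1}\sum_ig_P(Z_i)$ is the H\'ajek projection of $U_n-t_n$, and
$\est-U_n$ is orthogonal to all functions of the sample. Hence, by
\eqref{eq:var},
\[
 \E(\est-t_n-\bar g)^2=\Var(\est)-v(P)/n=o\{v(P)/n\}.
\]
Since $|g_P|\leq2m$ and $nv(P)\to\infty$, Lindeberg's theorem applies to
$\bar g$.
\end{proof}

\section{The sign covariance: power, variance and sharpness}\label{sec:tau}

Let $F$, $F_X$ and $F_Y$ be the joint and marginal distribution functions.
Besides \eqref{eq:BD}, we use the following results of \citet{BD26}. For every
bivariate law,
\begin{equation}\label{eq:inputs}
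 \ts\geq\frac83\int(F-F_XF_Y)^2\,dF_X\,dF_Y,\qquad
 \E k_X(X_1,X_2)^2\leq\frac1{36}.
\end{equation}
For uniform $X$ on $(0,1)$, the kernel $k_X$ agrees almost everywhere with the
Cram\'er--von Mises kernel, whose largest eigenvalue is $\pi^{-2}$. For a
$2\times2$ probability table, $\ts$ is four times the squared determinant.

\subsection{Power and variance near independence}

\begin{proof}[Proof of Theorem~\ref{thm:tau}]
Given $G=j$, the variable $2^{-G}V$ is uniform on $(2^{-j-1},2^{-j})$. It is
therefore uniform on $(0,1)$, and \eqref{eq:power} follows from
Theorem~\ref{thm:law}. The function $j\mapsto\min(1,\alpha2^j)$ is
nondecreasing and is larger at $1$ than at $0$, so its binomial mean increases
strictly with $\ts$. The assertions about independence follow from
\eqref{eq:BD}. By Markov's inequality, the type~II error is at most
$\Pr(2^{-B}>\alpha)\leq\alpha^{-1}(1-c\ts/2)^N$. This proves (i).

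\medskip
\noindent\emph{Product laws.}
The results quoted above give $\pi^{-2}\leq\Lambda\leq1/6$. Put
$h_2^P(z,z')=\int h(z,z',\cdot)\,dP^2$, and let $Q=P_X\otimes P_Y$. The kernel
$a$ changes sign when its arguments $2$ and $3$, or $1$ and $4$, are
interchanged. Fixing one argument and integrating the others thus gives zero.
Fixing two gives $\pm3k_X$ for four of the six pairs of positions, and zero for
the other two. Hence
\begin{equation}\label{eq:product}
 h_1^Q=0,\qquad h_2^Q=6\,k_X\otimes k_Y.
\end{equation}

\medskip
\noindent\emph{The lower limit.}
Take $P_X=P_Y$, and let $e$ be a normalised eigenfunction of $k_X$ with
eigenvalue $\lambda\neq0$. It is bounded, and it has mean zero because $k_X$
annihilates constants. For $P=(1+x\,e\otimes e)Q$ and $x\to0$,
\eqref{eq:product} gives
\[
 \ts=36\lambda^2x^2+O(|x|^3),\qquad g_P=72\lambda^2x\,e\otimes e+O(x^2).
\]
So $v(P)/\ts\to144\lambda^2$, and $\ts$ takes every sufficiently small positive
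value along this family. Therefore
$\liminf_{t\downarrow0}v_*(t)/t\geq144\Lambda^2$.

\medskip
\noindent\emph{The upper limit.}
Consider any sequence of laws $P$ with $\ts\to0$, and the corresponding
products $Q$. Suppose that $|F-F_XF_Y|=\delta>0$ at $(x_0,y_0)$. The set
$\{x\leq x_0:F_X(x)>F_X(x_0)-\delta/4\}$ has $P_X$-measure at least $\delta/4$,
and similarly for $Y$. On the product of the two sets,
$|F-F_XF_Y|\geq\delta/2$. By \eqref{eq:inputs}, $\ts\geq\delta^4/24$. Thus
$P-Q$ tends to zero uniformly over all rectangles.

A function determined by the coordinatewise weak orders of a fixed number of
points is, in each argument, constant on a bounded number of rectangles.
Replacing $P$ by $Q$ one argument at a time shows that
$\sup|h_1^P-h_1^Q|\to0$, so that $\sup|g_P|\to0$. Regard $h_2^P$ as an operator
on $L^2(P)$ and $h_2^Q$ as one on $L^2(Q)$. The same replacement gives, for
each fixed $r\geq1$,
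\[
 \operatorname{tr}(h_2^P)^{2r}=\operatorname{tr}(h_2^Q)^{2r}+o(1)
 \leq(6\Lambda^2)^{2r-2}+o(1).
\]
As $r$ is arbitrary, the operator norm of $h_2^P$ is at most
$6\Lambda^2+o(1)$. For fixed $x>0$, the measure $(1-xg_P)P$ is eventually a
law. Its sign covariance is nonnegative, and expanding it gives
\[
 0\leq\ts-xv(P)+\{36\Lambda^2+o(1)\}x^2v(P)+o\{v(P)\}.
\]
The choice $x=1/(72\Lambda^2)$ yields $v(P)\leq\{144\Lambda^2+o(1)\}\ts$. This
proves the limit in (ii), and Theorem~\ref{thm:var}(iii) gives the last
assertion.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $|\mu|\leq1$, let $P_\mu$ give mass $(1+\mu xy)/4$ to
$(x,y)\in\{-1,1\}^2$. Its determinant is $\mu/4$, so $\ts=\mu^2/4$.

(i) The second moment of $dP_0^n/dP_\mu^n$ under $P_\mu^n$ is
$(1-\mu^2)^{-n}$. By Cauchy--Schwarz, the type~II error at $P_\mu$ is at least
$(1-\alpha)^2(1-\mu^2)^n$. Similarly, an unbiased estimator has variance at
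$P_0$ at least $(\mu^2/4)^2/\{(1+\mu^2)^n-1\}$. Take $\mu^2=1/n$.

(ii) Under $P_\mu$ the statistic equals $r$ with probability
$(\pi_0+\pi_1\mu^2/4)^r$. This must be a nonnegative combination of the
polynomials $(1+\mu)^i(1-\mu)^{n-i}$, so $2r\leq n$. Put $\mu=\tanh x$. After
multiplication by $\cosh^nx$, the probability is a nonnegative combination of
exponentials in $x$, and hence is log-convex. With $d=4\pi_0/\pi_1$, the
function $f(x)=r\log(d+\tanh^2x)$ therefore satisfies
\[
 f''\geq-n,\qquad f'=\frac{2r\mu(1-\mu^2)}{d+\mu^2}.
\]
Suppose that $d\leq1/16$. As $\mu$ goes from $d^{1/2}$ to $2d^{1/2}$, the
derivative $f'$ falls by at least $r/(8d^{1/2})$, while $x$ increases by at
most $4d^{1/2}/3$. Thus $r/d\leq11n$. If $d>1/16$, the same bound follows from
$2r\leq n$. So $r\pi_1\leq44n\pi_0$. The law $P_1$ shows that
$\pi_1\leq4(1-\pi_0)$, which gives the stated inequality. The $\chi^2$
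divergence of the binomial law at $\ts$ from that at zero is then at most
$\exp\{176n(\ts)^2\}-1$, which proves the consequence.

(iii) Let $K$ be the statistic and $\Gamma(s)=\E s^{G'}$. Suppose that
$\Gamma(s_0)<\infty$ for some $s_0>8/c'$. For $8/c'<s<s_0$,
\[
 \Gamma(-s)\{1-c'(s+1)\mu^2/4\}^N
 =\E_{P_0}\Bigl\{(-s)^K\prod_{i=1}^n(1+\mu X_iY_i)\Bigr\}.
\]
Both sides are polynomials in $\mu$, so we may take $\mu$ purely imaginary with
$\mu^2=-y^2/n$. The product then has modulus at most $e^{y^2/2}$. Letting
$n\to\infty$ gives
\[
 |\Gamma(-s)|\,e^{c'(s+1)y^2/16}\leq\Gamma(s)\,e^{y^2/2}
 \qquad\text{for all real }y.
\]
Since $c'(s+1)>8$, we get $\Gamma(-s)=0$. But $\Gamma$ is analytic in
$|s|<s_0$ and $\Gamma(1)=1$, so it cannot vanish on an interval.

(iv) A point mass has $\ts=0$, and under it the statistic takes a single value.
The statistic must then take that value almost surely under every product law.
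Every sample has positive probability under the product of its own empirical
margins.
\end{proof}

\section{Further consequences and outlook}

\subsection{Confidence intervals}

Let $F_t$ be the distribution function of $\Pi_n$ when $\ts=t$, as given by
\eqref{eq:power}. It is continuous, and it increases with $t$. Thus
\[
 \{t\in[0,1]:\alpha/2\leq F_t(\Pi_n)\leq1-\alpha/2\}
\]
is an interval, possibly empty, that covers $\ts$ with probability exactly
$1-\alpha$ under every law. By Chebyshev's inequality, each $t$ in it satisfies
$|K_n-1-Mt|^2\leq2(Mt+2)/\alpha$. Its length is therefore at most
$C_\alpha(1+K_n)^{1/2}/M$, and its expected length is at most
$C_\alpha\{(\ts/n)^{1/2}+1/n\}$, with $C_\alpha$ depending only on $\alpha$.
One interval serves both the degenerate and the nondegenerate regime.

\subsection{Other functionals}

The components $\widetilde D$ and $\widetilde R$ of \citet{BD26} have bounded
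kernels of orders eight and six, and are nonnegative by their main theorem. On
two halves of the sample, Theorem~\ref{thm:law} gives independent counts whose
joint law depends only on $(\widetilde D,\widetilde R)$. The
projection-averaged sign covariance of \citet{KBW20} has a kernel of order
four bounded by one, and satisfies \eqref{eq:BD} for random vectors
\citep[Supplement, Sec.~1]{BD26}. Theorem~\ref{thm:tau}(i) therefore holds for
it in all dimensions, with the same $c$. After scaling, Theorems~\ref{thm:law}
and~\ref{thm:var} also cover the Hilbert--Schmidt criterion of
\citet{Gretton} with bounded kernels. Any other kernel bounded by one satisfies
\eqref{eq:nonneg} once $h$ is replaced by $(h-\inf_P\theta)/2$. The $1/n$ scale
then refers to the lower end of the range of $\theta$.

More generally, suppose that a test on $m$ observations rejects with
probability $\alpha+\theta(P)$, where $\theta(P)\geq0$ for every law on the
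sample space. Counting its rejections on disjoint groups needs order
$\theta^{-2}$ groups to detect a small excess $\theta$. Theorem~\ref{thm:law}
needs only order $\theta^{-1}$, and the power is still an exactly known
function of $\theta$.

\subsection{Outlook}

Three questions remain before these procedures are practical. We have not
optimised $c$, and its best value for $\ts$ is unknown. The definition
\eqref{eq:Phi} averages over all partitions, and we have not shown that $K_n$
can be sampled in polynomial time. Finally, $\est$ uses the function $v_*$,
which for $\ts$ we have identified only to first order at zero, in terms of
$\Lambda$. Any Lipschitz majorant of $v_*$ can be used instead, with $\gamma$
replaced by its positive part. The upper bound in \eqref{eq:var} then holds
with that majorant, and $C$ also depends on its Lipschitz constant.

Theorem~\ref{thm:var} gives the best constant in the variance for $\ts$ near
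zero when $n\ts\to\infty$. When $n\ts$ stays bounded, it gives only the best
order. We leave open the description of the most informative nuisance-free
statistics in that regime.

\end{document}
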